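# Stopping Rules That Make Textbook Confidence Intervals Valid for Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for a rare-event probability $p$ estimated by a sample proportion. The normality (Wald) interval and Wilson's interval can both undercover, and the usual remedy is to change their formulas. We keep the formulas and ask whether a suitable stopping rule can make them valid. For Wilson's interval the answer is no, at every confidence level and at any sampling cost, provided the rule waits for at least one hit. For the normality interval the answer is yes, simultaneously for all $p\in(0,1)$, at every level from 85% upward. In this range, an expected sample size of order $1/p$ suffices if and only if the level is below an explicit critical value, about 97.76%. Above it, we determine the optimal exponent of the cost, which is about $1.324$ at the 99% level. The lower bounds hold for arbitrary randomized stopping rules and rest on two new inequalities for gamma distributions.

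**Keywords:** rare-event estimation; confidence interval; stopping rule; inverse sampling; gamma distribution

## 1. Introduction

Suppose that a small probability $p$ is estimated by the proportion of hits in independent trials, as is common when a system is too complex for variance reduction with guarantees. Bai and Lam [3] compare confidence intervals (CIs) for this estimator under a fixed sample size and under *targeted stopping*, where sampling ends at a prescribed number of hits. They find that the interval from the central limit theorem (the CLT CI) and Wilson's CI are close to valid intervals but are not always valid themselves. Of the two they recommend Wilson's CI, in agreement with the fixed-sample literature [1, 4].

Several lines of work address undercoverage. Brown, Cai and DasGupta [5] expand the coverage of standard intervals in exponential families, including the negative binomial and gamma families. Mendo and Hernando [8] guarantee a prescribed relative precision under targeted stopping by optimizing the estimator. Frey [7] and Chen and Chen [6] guarantee a prescribed margin of error by tuning a sequential boundary. Woodroofe [12] expands averaged coverage probabilities after a given stopping rule and corrects the confidence limits accordingly; see also Sweeting [11].

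In this paper we fix the textbook interval, including its normal quantile, and optimize over the stopping rule. We are not aware of earlier work on this question. The answer reverses the usual ranking: the CLT CI can be made valid in this way, while Wilson's CI cannot. Moreover, the cost of validity changes its order of magnitude at a level between 95% and 99%.

Section 2 formulates the problem and Section 3 introduces our stopping rules. Section 4 states the main results. Sections 5 and 6 develop the tools, Section 7 gives numerical illustrations, and Section 8 concludes. Proofs are in the appendix.

## 2. Problem Setting and Motivation

Let $I_1,I_2,\dots$ be i.i.d. Bernoulli($p$), $q=1-p$ and $S_n=I_1+\dots+I_n$. Write $\phi,\Phi$ for the standard normal density and distribution function, and $z=\Phi^{-1}(1-\alpha/2)$. After $k$ successes in $n$ trials, the two CIs are

$$J^{CLT}(n,k)=\Big\{p:|np-k|\le z\sqrt{k(n-k)/n}\Big\},\qquad J^{Wilson}(n,k)=\Big\{p:|np-k|\le z\sqrt{npq}\Big\}.$$

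A *stopping rule* is a stopping time $N\ge1$ that is almost surely finite for every $p\in(0,1)$. It may use independent randomization whose law does not depend on $p$. Put $S=S_N$ and

$$\Delta(p)=\mathbb P_p\big(p\in J(N,S)\big)-(1-\alpha).$$

The CI is *valid* on a set if $\Delta\ge0$ throughout that set. We omit the superscript when the CI is clear or a statement applies to both.

With a fixed sample size, the coverage of the CLT CI tends to zero as $p\to0$. Under targeted stopping, however, all five simulated coverages of the 95% CLT CI in [3, Section 7.2] exceed 0.95, while all five for Wilson's CI fall short. This raises three questions. Is the pattern real? Does it persist at other levels? Where targeted stopping fails, can another rule succeed?

## 3. Overview of Stopping Rules

**Definition 1 (Targeted Stopping).** The rule $N_K$ stops at the $K$th success. Its symmetric version $\tau_K$ stops as soon as there are at least $K$ successes and at least $K$ failures.

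Note that $\mathbb E_p\tau_K\le K/p+K/q=K/(pq)$. In the next two definitions, $U$ is an independent uniform variable on $(0,1)$.

**Definition 2 (Modified Targeted Stopping).** Fix $K$ and $\theta\in(0,1]$. Stop at time 2 if $I_1\ne I_2$ and $U<\theta$. Otherwise stop at $\tau_K$.

For $z\ge\sqrt2$, the stop at time 2 returns a CLT CI containing $[0,1]$. Its only role is to absorb the effect of discreteness when $p$ is not small. It has probability $2\theta pq$, and otherwise the relative half-width is at most $z/\sqrt K$.

**Definition 3 (Two-Stage Targeted Stopping).** Fix integers $k,M\ge1$, and $\gamma\in(0,1)$, $\theta,\theta'\in(0,1/2]$.

1. Stop at time 2 if $I_1\ne I_2$ and $U<\theta$.
2. Otherwise sample until $\tau_k$, and stop there if $U>1-\theta'\tau_k^{-\gamma}$.
3. Otherwise continue until there are $\lceil M\tau_k^\gamma\rceil$ further successes and as many further failures.

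The CI is always computed from all the trials.

## 4. Summary of Main Results

**Theorem 1 (Impossibility for Wilson's CI).** *Let $0<\alpha<1$. Under any stopping rule with $S\ge1$ almost surely, Wilson's CI has $\Delta(p)<0$ for arbitrarily small values of $p$.*

The hypothesis cannot be dropped, since even $N=1$ gives validity near zero. However, a rule that violates it outputs the estimate 0 with probability bounded away from zero as $p\to0$.

For the CLT CI, define the increasing function

$$w(t)=\frac{11+12t+\sqrt{97+120t}}4,\qquad t\ge0,$$

and the critical values

$$z_*=\sqrt{w(0)}=\tfrac12\sqrt{11+\sqrt{97}}\approx2.2830,\qquad \alpha_*=2\Phi(-z_*)\approx0.0224.$$

**Theorem 2 (CLT CI below the Critical Level).** *Let $\alpha_*<\alpha\le0.15$.*

*(a) There is $c>0$ such that, for all large $K$, the CLT CI under $N_K$ is valid on $(0,c/\sqrt K]$.*

*(b) For each $\theta\in(0,1]$ and all large $K$, the CLT CI under modified targeted stopping is valid on $(0,1)$, and $\mathbb E_pN\le K/(pq)$.*

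Let $G_a$ denote a gamma variable with shape $a$ and scale 1. For $z\ge z_*$, put

$$\beta=\min\{\gamma_\infty,\gamma_1\},\qquad \gamma_\infty=\frac{z^2}3-\frac12-\sqrt{\frac{5z^2}{18}+\frac1{12}},$$

where $\gamma_1$ solves $\mathbb P(G_{1-\gamma_1}>1+z)=\alpha$. The number $\gamma_\infty\ge0$ solves $w(\gamma_\infty)=z^2$. Also $\gamma_1\in(0,1)$, because $e^{-1-z}>2\phi(z)/z>\alpha$ for $z\ge2.28$. Thus $\beta=0$ at the critical level and $0<\beta<1$ above it.

**Theorem 3 (CLT CI at and above the Critical Level).** *Let $0<\alpha\le\alpha_*$.*

*(a) For every $\gamma\in(\beta,1)$ there is a two-stage targeted stopping rule under which the CLT CI is valid on $(0,1)$ and $\mathbb E_pN=O((pq)^{-1-\gamma})$.*

*(b) Let $N$ be any stopping rule under which the CLT CI is valid on some interval $(0,p_0)$. If $\gamma=0$ or $0<\gamma<\beta$, then*

$$\limsup_{p\to0}\,p^{1+\gamma}\,\mathbb E_pN=\infty .$$

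Table 1 collects these findings. The negative results assume validity only near zero, whereas the constructions achieve it on all of $(0,1)$.

| CI | Level | Can it be made valid? | Optimal cost as $p\to0$ |
|---|---|---|---|
| Wilson | any | no | not applicable |
| CLT | $0.85\le1-\alpha<1-\alpha_*$ | yes | order $1/p$ |
| CLT | $1-\alpha\ge1-\alpha_*$ | yes | exponent $1+\beta$; never $O(1/p)$ |

*Table 1: Summary for rules that wait for at least one success.*

## 5. Developments in the Rare-Event Limit

For integers $k\ge1$ and real $t<k$, define

$$\begin{aligned}A_k^{CLT}(t)&=\mathbb P\big(|G_{k-t}-k|\le z\sqrt k\big)-(1-\alpha),\\ A_k^{Wilson}(t)&=\mathbb P\big(|G_{k-t}-k|\le z\sqrt{G_{k-t}}\big)-(1-\alpha).\end{aligned}$$

By continuity, set $A_k^{Wilson}(k)=-(1-\alpha)$. Since $pN_k\Rightarrow G_k$ as $p\to0$, the limit of $\Delta(p)$ under $N_k$ is $A_k(0)$.

The parameter $t$ arises in two ways. First, stopping at the $k$th success with probability proportional to $N_k^{-t}$ tilts $G_k$ into $G_{k-t}$. Second, under the prior $p^{-t-1}dp$, the posterior law of $np$ after $k$ successes tends to that of $G_{k-t}$ as $n\to\infty$. We use the first fact for the construction and the second for the lower bound, which is why their exponents match.

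### 5.1 Gamma Inequalities

**Theorem 4 (Gamma Inequality for Wilson's CI).** *For all $z>0$, $k\ge1$ and $0\le t\le k$, we have $A_k^{Wilson}(t)<0$.*

**Theorem 5 (Gamma Inequality for CLT CI).** *Let $0\le t<1$ and $z^2\ge w(t)$. If $A_1^{CLT}(t)<0$, then $A_k^{CLT}(t)<0$ for every integer $k\ge1$.*

Theorem 5 says that only the extremes $k=1$ and $k\to\infty$ matter, which explains the two terms in $\beta$. At $t=0$ it gives

$$\mathbb P\big(|G_k-k|\le z\sqrt k\big)<2\Phi(z)-1\qquad\text{for all integers }k\ge1\text{ and all }z\ge z_*.$$

Lemma 1 below shows that $z_*$ cannot be lowered. The closest result we know is due to Sun, Hu and Sun [10]. They prove the opposite inequality at $z=1$, and show by examples that at $z=2$ the direction depends on the shape. Pinelis [9] studies monotonicity in the shape for one-sided gamma tails.

### 5.2 Expansions

Let $\Pi_{n,k}(t)$ be the probability of $J(n,k)$ under the $\mathrm{Beta}(k-t,n-k+1)$ law, and put

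$$\begin{aligned}Q^{CLT}(t)&=-\tfrac1{18}\big\{2z^4-(11+12t)z^2+3+18t+18t^2\big\},\\ Q^{Wilson}(t)&=-t^2-\tfrac13(z^2+3)t-\tfrac1{36}(z^2+2)(z^2+3).\end{aligned}$$

**Lemma 1 (Second-Order Expansion).** *As $k\to\infty$, uniformly for bounded $t$ and $k/n\le2/3$,*

$$\begin{aligned}\Pi_{n,k}(t)&=1-\alpha+\frac{z\phi(z)}k\big\{Q(t)+O(k/n+k^{-1/2})\big\},\\ A_k(t)&=\frac{z\phi(z)}k\big\{Q(t)+O(k^{-1/2})\big\}.\end{aligned}$$

Expansions of this type are classical (cf. [5, 12]), and we give a proof only to record the uniformity we need.

We will use the following signs. Clearly $Q^{Wilson}<0$ on $[0,\infty)$, and $Q^{CLT}(0)>0$ for $1\le z<z_*$. For $z\ge z_*$, the smaller root of $Q^{CLT}$ is $\gamma_\infty$ and the larger root exceeds 1.

## 6. Developments under General Stopping

### 6.1 Analysis of the Proposed Rules

Write $D_K=p\tau_K-S_{\tau_K}$ and $V_K^2=S_{\tau_K}(\tau_K-S_{\tau_K})/\tau_K$. In the next lemma, the shift $y$ represents data collected in an earlier stage.

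**Lemma 2 (Coverage of CLT CI under Targeted Stopping).** *Let $0<\alpha<1$.*

*(a) Under either $N_K$ or $\tau_K$, uniformly for $p\le1/3$,*

$$\Delta(p)=z\phi(z)Q^{CLT}(0)/K+O(pK^{-1/2}+K^{-3/2}).$$

*(b) There are $C<\infty$ and $\varepsilon_K\downarrow0$ such that, for all $K\ge1$, $p\in(0,1)$ and $y\in\mathbb R$,*

$$\big|\mathbb P_p(|D_K+y|\le zV_K)-(1-\alpha)\big|\le C(1+y^2)/K+\varepsilon_K\,pq .$$

### 6.2 Analysis of Arbitrary Rules

Every stopping rule satisfies

$$\mathbb P_p(N=n,S=k)=a(n,k)\,p^kq^{n-k}\tag{1}$$

with $a(n,k)$ free of $p$. Hence posterior distributions do not depend on the rule, and prior-averaged coverage is an expected posterior probability. We take this device from Woodroofe [12]. To obtain a polynomial lower bound, we need to apply it to the nonintegrable weight $p^{-\gamma-1}$, uniformly over all rules.

**Lemma 3 (Averaging Inequality).** *Let $m\ge1$ be an integer and $0\le\gamma\le m$, with $\gamma<m$ for the CLT CI. Suppose that $Q(t)<0$ and $A_k(t)<0$ for all $k\ge m$ and $t\in[0,\gamma]$. Then there are $c,x_0>0$ with the following property. For any stopping rule, set*

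$$\mathcal G=\{m\le S\le x_0N\},\qquad d(p)=\mathbb E_p\big[1-\alpha-\mathbf 1\{p\in J(N,S)\};\,\mathcal G\big].$$

*If $d\le e_1-e_2$ for bounded measurable functions $e_1,e_2\ge0$, then*

$$\int_0^1\big\{c\,\mathbb E_p[1/S;\mathcal G]+e_2(p)\big\}\,p^{-\gamma-1}dp\le\int_0^1e_1(p)\,p^{-\gamma-1}dp .$$

## 7. Numerical Illustrations

At the 95% level, Lemma 1 approximates the limiting coverage under $N_K$ by $0.95+0.0620/K$ for the CLT CI and by $0.95-0.1272/K$ for Wilson's CI. Table 2 compares these values with the simulations at $p=10^{-6}$ reported in [3].

| $K$ | CLT, formula | CLT, from [3] | Wilson, formula | Wilson, from [3] |
|---|---|---|---|---|
| 5 | 0.9624 | 0.9566 | 0.9246 | 0.9247 |
| 10 | 0.9562 | 0.9551 | 0.9373 | 0.9371 |
| 30 | 0.9521 | 0.9512 | 0.9458 | 0.9456 |
| 50 | 0.9512 | 0.9517 | 0.9475 | 0.9475 |
| 100 | 0.9506 | 0.9508 | 0.9487 | 0.9489 |

*Table 2: Coverage under targeted stopping.*

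The optimal exponent $1+\beta$ is about 1.044 at the 98% level, 1.324 at 99%, and 1.77 at 99.9%. The first two values come from $\gamma_\infty$ and the third from $\gamma_1$.

## 8. Conclusion

The choice of stopping rule alone can make the CLT CI valid, but it cannot do so for Wilson's CI once we insist on observing the event. At the 95% level, targeted stopping with enough hits already makes the CLT CI valid for all sufficiently small $p$. At the 99% level, validity costs an extra power of $1/p$, so an exact interval is the better remedy there.

We have not computed explicit constants in Theorems 2 and 3, and we leave open whether the exponent $1+\beta$ is attained when $\beta>0$. It would also be interesting to obtain validity on all of $(0,1)$ without the occasional stop at time 2.

## Appendix A. Proofs

### Proof of Theorem 4

We may assume $t<k$. Write $G_{k-t}=ke^u$, so that $X=(G_{k-t}-k)/\sqrt{G_{k-t}}=2\sqrt k\sinh(u/2)$. Add the contributions of $u$ and $-u$, and use $k\cosh u=k+X^2/2$. The density of $|X|$ at $y=2\sqrt k\sinh(u/2)\ge0$ is then

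$$2\phi(y)\,c_{k,t}\,\frac{\cosh L(u)}{\cosh(u/2)},\qquad L(u)=k(\sinh u-u)+tu,\qquad c_{k,t}=\frac{\sqrt{2\pi}\,k^{k-t-1/2}e^{-k}}{\Gamma(k-t)}.\tag{2}$$

The digamma function satisfies $\psi(x)<\log x$, so $\Gamma(k-t)\ge k^{-t}\Gamma(k)$. Stirling's lower bound now gives $c_{k,t}<1$.

The ratio of (2) to $2\phi(y)$ is therefore below 1 as long as $L(u)\le u/2$. The function $L$ is convex on $[0,\infty)$ with $L(0)=0$. Hence, once $L(u)>u/2$, this inequality persists and $L'(u)>1/2$, so the ratio is strictly increasing from then on. The two probability densities thus cross exactly once, and that of $|X|$ starts below. It follows that $\mathbb P(|X|\le z)<2\Phi(z)-1$. ∎

### Proof of Theorem 5

For real $k\ge1$, let $T(k)=\mathbb P(|G_{k-t}-k|>z\sqrt k)$. This function is continuous and tends to $\alpha$, and $T(1)>\alpha$ by hypothesis. We must show that $T>\alpha$ at the integers. Put

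$$b=1+t,\qquad\kappa=(2+t)^2/8\le9/8,\qquad\delta=z/\sqrt k,\qquad v=z^2-\kappa\delta^2 .$$

**Step 1: a formula for the derivative.** Let $f_a$ be the density of $G_a$, and let $E_1(x)=\int_x^\infty e^{-r}dr/r$. Then

$$\partial_a\mathbb P(G_a>u)=\int_0^uf_a(u-x)E_1(x)\,dx,$$

since both sides have Laplace transform $(1+\lambda)^{-a}\log(1+\lambda)/\lambda$ in $u$. Substitute $x=u(1-e^{-\ell})$ and use $e^xE_1(x)=\int_0^\infty e^{-xy/u}dy/(u+y)$. This gives

$$\partial_a\mathbb P(G_a>u)=f_a(u)\int_0^\infty\frac{u\,\mu(y)}{u+y}\,dy,\qquad\mu(y)=\int_0^\infty e^{-a\ell-y(1-e^{-\ell})}d\ell .$$

Take $a=k-t$ and $u=k(1+\zeta)$, where $\zeta=\pm\delta>-1$. With $y=k(1-s)/s$, the integral over $y$ becomes

$$\int_0^1\frac{1+\zeta}{1+\zeta s}\,\frac{k\mu(y)}s\,ds.$$

For fixed $s$, change variables to $\xi=\ell+(1-s)(1-e^{-\ell})/s$. Regard $r=d\ell/d\xi\in[s,1)$ and $H=e^{t\ell}r/s$ as functions of $\xi$. Then $r(0)=s$, $r'=r^2(1-r)$, $H(0)=1$ and $H'=r(b-r)H>0$. Integration by parts yields

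$$\frac{k\mu(y)}s=k\int_0^\infty e^{-k\xi}H(\xi)\,d\xi=1+\frac{\rho_k(s)}k,\qquad\rho_k(s)=\int_0^\infty e^{-\xi}H'(\xi/k)\,d\xi>0 .$$

Now $du/dk=1+\zeta/2$, and

$$1+\frac\zeta2-\int_0^1\frac{1+\zeta}{1+\zeta s}\,ds=\zeta^2\int_0^1\frac{s(1-s)}{1+\zeta s}\,ds.$$

Since $k\zeta^2=z^2$, we obtain

$$-k\frac d{dk}\mathbb P(G_{k-t}>u)=f_{k-t}(u)W(\zeta),\qquad W(\zeta)=\int_0^1\frac{z^2s(1-s)-(1+\zeta)\rho_k(s)}{1+\zeta s}\,ds.\tag{3}$$

Furthermore,

$$\frac{H''}{H'}=r(2+t-2r)-\frac{r^2(1-r)}{b-r}=\frac{r\{3(1-r)^2+(3t-1)(1-r)+t^2\}}{b-r}.$$

The first expression is at most $\kappa$. The second is positive for $t\ge1/6$, because $3x^2-x/2+1/36>0$ for all $x$. Consequently,

$$\rho_k(s)\le\frac{s(b-s)}{1-\kappa/k}\ \text{ for }k>\kappa,\qquad\text{and }\rho_k(s)\text{ decreases in }k\text{ if }t\ge1/6.\tag{4}$$

Replacing $\rho_k$ by its upper bound turns $W(\zeta)$ into $F(\zeta)/(1-\kappa/k)$, where

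$$F(\zeta)=\int_0^1\frac{vs(1-s)-(1+\zeta)s(b-s)}{1+\zeta s}\,ds=F_0-\zeta\int_0^1\frac{\nu(s)}{1+\zeta s}\,ds.\tag{5}$$

Here $F_0=(v+2-3b)/6$ and $\nu(s)=s(1-s)\{b+(v-1)s\}$.

**Step 2: $T$ is strictly decreasing for $k>z^2$.** In this range $\delta<1$. Set $\sigma=(\sqrt{97+120t}-1)/12$, so that

$$0.7<\sigma<1.15,\qquad w(t)=3\sigma+3b,\qquad5b=6\sigma^2+\sigma+1.\tag{6}$$

In particular $v\ge3\sigma+3b-\kappa\delta^2$, whence $\nu\ge0$ and $F(-\delta)\ge F_0>0$.

The ratio $f_{k-t}(k+k\delta)/f_{k-t}(k-k\delta)$ equals $e^{2\Lambda}$, where

$$\Lambda=(k-b)\operatorname{artanh}\delta-k\delta=\sum_{j\ge0}\Big(\frac{z^2}{2j+3}-\frac b{2j+1}\Big)\delta^{2j+1}.$$

The first coefficient is at least $\sigma$. For $j\ge1$, the coefficient multiplied by $2j+1$ is at least $3z^2/5-b\ge1.8\sigma+0.8b>2$. Comparing coefficients gives $\Lambda\ge\operatorname{artanh}\delta+\operatorname{artanh}((\sigma-1)\delta)$. Equivalently,

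$$e^{2\Lambda}\ge P(\delta)/P(-\delta)>1,\qquad P(\zeta)=(1+\zeta)\{1+(\sigma-1)\zeta\}.\tag{7}$$

By (3), $-T'(k)$ has the sign of $e^{2\Lambda}W(\delta)-W(-\delta)$. In this expression $\rho_k(s)$ has a negative coefficient, since $(1+\delta)/(1+\delta s)\ge1\ge(1-\delta)/(1-\delta s)$. In view of (4), (7) and $F(-\delta)>0$, it suffices to prove $P(\delta)F(\delta)>P(-\delta)F(-\delta)$. From (5),

$$\frac{P(\delta)F(\delta)-P(-\delta)F(-\delta)}{2\delta}=\sigma F_0-\int_0^1\nu(s)\,ds+\delta^2\int_0^1\frac{\chi(s)}{1-\delta^2s^2}\,ds,\tag{8}$$

where $\chi(s)=\nu(s)(1-s)(1+s-\sigma)$. By (6),

$$\sigma F_0-\int_0^1\nu(s)\,ds=\frac{(2\sigma-1)(v-w(t))}{12}\ge-\frac{(2\sigma-1)\kappa\delta^2}{12}.$$

Also $60\int_0^1\chi=b(7-5\sigma)+(v-1)(3-2\sigma)$. Using $v\ge3\sigma+3b-\kappa$ and (6), we get

$$60\int_0^1\chi(s)\,ds-5\kappa(2\sigma-1)\ge\frac{-66\sigma^3+55\sigma^2+60\sigma+1}5-\kappa(8\sigma-2).$$

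The fraction is concave on $[0.7,1.15]$ and exceeds 8.4 at both endpoints, while $\kappa(8\sigma-2)\le8.1$. Thus $\int_0^1\chi>(2\sigma-1)\kappa/12>0$.

Finally, $\chi$ changes sign at most once, from negative to positive, and the weight $1/(1-\delta^2s^2)$ is increasing and at least 1. Hence the last integral in (8) is at least $\int_0^1\chi$, and (8) is positive. We conclude that $T$ decreases strictly to $\alpha$ on $[z^2,\infty)$.

**Step 3: the range $1\le k<z^2$.** Here only the upper tail is present, so $-T'(k)$ has the sign of $W(\delta)$.

Suppose first that $t\ge1/6$. As $k$ increases, $1/(1+\delta s)$ increases, while the positive quantities $(1+\delta)/(1+\delta s)$ and $\rho_k(s)$ decrease. Thus $W(\delta)$ increases in $k$, and $T'$ can change sign only from positive to negative. Therefore $T(k)\ge\min\{T(1),T(z^2)\}>\alpha$.

Suppose next that $t<1/6$. It is enough to show $F(\delta)>0$ for $k\ge2$, since $T$ is then decreasing on $[2,\infty)$. We can write

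$$F(\delta)=(v-1-b\delta)B-\frac t2,\qquad B=\int_0^1\frac{s(1-s)}{1+\delta s}\,ds\ge\frac1{6+3\delta},$$

where the bound is Jensen's inequality. So it suffices that $v>1+3t+(1+5t/2)\delta$. Since $\kappa<0.6$ and $k\ge2$, this follows from

$$0.7z^2-(1+5t/2)z/\sqrt2-1-3t>0.$$

The left side increases in $z\ge1$ and decreases in $t$. We have $z\ge2.28$ always, and $z\ge2.4$ if $t\ge1/8$. At both $(z,t)=(2.28,1/8)$ and $(2.4,1/6)$ the left side exceeds 0.1, which completes the proof. ∎

### Proof of Lemma 1

Let $x=k/n$, $\epsilon=k^{-1/2}$, $B\sim\mathrm{Beta}(k-t,n-k+1)$ and $Y=(nB-k)/\sqrt{k(1-x)}$. The density of $Y$ is proportional to

$$e^{kh_x(\epsilon y)}\big(1+\epsilon y\sqrt{1-x}\big)^{-1-t},\qquad h_x(u)=\log\big(1+u\sqrt{1-x}\big)+\frac{1-x}x\log\Big(1-\frac{ux}{\sqrt{1-x}}\Big).$$

At $x=0$ we have $h_0(u)=\log(1+u)-u$, which corresponds to $Y=(G_{k-t}-k)/\sqrt k$.

The function $h_x(u)$ is concave in $u$, jointly analytic near $[0,2/3]\times\{0\}$, and equal to $-u^2/2+O(u^3)$. Hence $h_x(u)\le-c\min\{u^2,|u|\}$ uniformly in $x$. The second factor of the density does not affect the tails, because its product with a fixed large power of $e^{h_x(\epsilon y)}$ is bounded. Laplace's method therefore gives

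$$\mathbb P(Y\le y)=\Phi(y)+\phi(y)\{\epsilon R_1(y)+\epsilon^2R_2(y)\}+O(\epsilon^3),\tag{9}$$

uniformly for $x\in[0,2/3]$ and bounded $t,y$. Here $R_1,R_2$ are polynomials whose coefficients are smooth in $(x,t)$. The order-$\epsilon$ term of the density is odd, so $R_1$ is even.

On the $Y$ scale, the CLT CI has endpoints $\pm z$. The endpoints of Wilson's CI solve

$$y^2=z^2\big\{1+\epsilon y(1-2x)/\sqrt{1-x}-\epsilon^2xy^2\big\}.$$

They are smooth in $(\epsilon,x)$, equal $\pm z$ at $\epsilon=0$, and have the same order-$\epsilon$ term. In both cases the order-$\epsilon$ contributions cancel, and the probability of the CI is $1-\alpha+\epsilon^2R(x,t)+O(\epsilon^3)$ with $R$ smooth.

It remains to compute $R(0,t)$. Expand the gamma density for the CLT CI, and (2) for Wilson's CI. The order-$1/k$ terms of the symmetrized densities, divided by $\phi(y)$, are respectively

$$\tfrac12\big(\tfrac13y^3-(1+t)y\big)^2-\tfrac14y^4+\tfrac12(1+t)y^2-c_t\qquad\text{and}\qquad\tfrac12\big(\tfrac16y^3+ty\big)^2-\tfrac18y^2-c_t,$$

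where $c_t=1/12+t(t+1)/2$ comes from Stirling's series. Over $[-z,z]$, the integrals of $y^2-1$, $y^4-3$ and $y^6-15$ against $\phi$ equal $-2z\phi(z)$ times $1$, $z^2+3$ and $z^4+5z^2+15$, respectively. Substitution gives $R(0,t)=z\phi(z)Q(t)$. ∎

### Proof of Lemma 2

By enlarging the constants, we may assume that $K$ is large and $|y|\le\sqrt K$.

Let $p\le1/3$, $X=(pN_K-K)/\sqrt{Kq}$ and $X_0=(G_K-K)/\sqrt K$. For bounded $u$, take $n=\lfloor(K+u\sqrt{Kq})/p\rfloor$. Then

$$\mathbb P_p(X\le u)=\mathbb P\big(\mathrm{Beta}(K,n-K+1)\le p\big).$$

Here $x=K/n=p(1+O(K^{-1/2}))$, and $(np-K)/\sqrt{K(1-x)}=u+O(pK^{-1/2})$. Applying (9) at $x$ and at $0$, with $t=0$, gives

$$\mathbb P_p(X\le u)=\mathbb P(X_0\le u)+O(pK^{-1/2}+K^{-3/2}).$$

Put $h=y/\sqrt{Kq}$ and $E=\{|pN_K-K+y|\le z\sqrt{K(1-K/N_K)}\}$. The variable $X$ is bounded on $E$, and $1-K/N_K=q+O(pK^{-1/2})$ whenever $X$ is bounded. Thus $E$ lies between the two events $\{|X+h|\le z\pm C'pK^{-1/2}\}$ for some $C'$, and

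$$\mathbb P_p(E)=\mathbb P(|X_0+h|\le z)+O(pK^{-1/2}+K^{-3/2}).\tag{10}$$

Moreover, $\mathbb P_p(\tau_K\ne N_K)\le\mathbb P_p(S_{2K}\ge K)\le(4pq)^K=O(pK^{-1/2})$. Taking $y=0$ and using Lemma 1 proves (a).

By (9) and the evenness of $R_1$, the probability on the right of (10) is $1-\alpha+O(h^2+1/K)$. This proves (b) for $p\le1/3$, and by symmetry for $p\ge2/3$.

For $p\in[1/3,2/3]$, we have $\tau_K/K\to1/\min(p,q)$ and $V_K^2/K\to\max(p,q)$ in probability, uniformly in $p$. As in Anscombe's theorem [2], Kolmogorov's inequality and the Berry–Esseen theorem then give $D_K/V_K\Rightarrow Z\sim N(0,1)$ uniformly in $p$. Therefore

$$\mathbb P_p(|D_K+y|\le zV_K)=\mathbb P\big(|Z+y/\sqrt{K\max(p,q)}|\le z\big)+o(1)=1-\alpha+O(y^2/K)+o(1),$$

uniformly in $p$ and $y$. Since $pq\ge2/9$ in this range, (b) follows. ∎

### Proof of Lemma 3

We first claim that there are $c,x_0>0$ and $t_0<0$ such that

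$$\Pi_{n,k}(t)\le1-\alpha-2c/k\qquad\text{for }m\le k\le x_0n,\quad t_0\le t\le\gamma,\quad t<k.\tag{11}$$

For large $k$, this follows from Lemma 1 and the continuity of $Q$. For each of the finitely many remaining $k$, we have $\Pi_{n,k}(t)\to1-\alpha+A_k(t)$ as $n\to\infty$. The convergence is uniform in $t$, because the posterior distribution function at each endpoint of the CI is monotone in $t$ and has a continuous limit. (If $t=k$, take the posterior to be the point mass at 0.) Decreasing $c$, $x_0$ and $|t_0|$ proves (11).

Fix $\gamma'\in[0,\gamma]$ with $\gamma'<m$. For $\epsilon,\eta>0$, consider the finite prior $\omega(p)\,dp/p$, where

$$\omega(p)=p^{-t_0}(p^\epsilon+\eta)^{-(\gamma'-t_0)/\epsilon}.$$

As a function of $\log p$, $-\log\omega$ has first derivative in $[t_0,\gamma']$ and second derivative in $[0,\epsilon(\gamma'-t_0)/4]$. Given $m\le k\le x_0n$, let $t$ be the first derivative at $p=x=k/n$. Then

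$$1-\frac{\epsilon(\gamma'-t_0)}8\log^2(p/x)\le\frac{\omega(p)}{\omega(x)(p/x)^{-t}}\le1.\tag{12}$$

If $B\sim\mathrm{Beta}(k-t,n-k+1)$, then $\log B$ has mean $\psi(k-t)-\psi(n+1-t)$ and variance at most $\psi'(k-t)$. Hence $\mathbb E\log^2(B/x)=O(1/k)$, with a constant that may depend on $\gamma'$.

By (12), the posterior probability of $J(n,k)$ under our prior is at most $\Pi_{n,k}(t)/(1-C\epsilon/k)$. By (11), this is at most $1-\alpha-c/k$ once $\epsilon$ is small, and the choice of $\epsilon$ does not depend on $n$, $k$ or $\eta$. Summing over $(n,k)$ using (1), which is legitimate because the prior is finite, we get

$$\int_0^1d(p)\,\omega(p)\frac{dp}p\ge c\int_0^1\mathbb E_p[1/S;\mathcal G]\,\omega(p)\frac{dp}p .$$

Insert $d\le e_1-e_2$ and move the $e_2$ term to the other side. As $\eta\downarrow0$ we have $\omega(p)\uparrow p^{-\gamma'}$, so monotone convergence gives the assertion for $\gamma'$. Take $\gamma'=\gamma$ if $\gamma<m$, and let $\gamma'\uparrow m$ otherwise. ∎

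### Proof of Theorem 1

Suppose that Wilson's CI is valid on $(0,p_0)$. Let $m\ge1$ be the smallest $k$ such that $a(n,k)>0$ for some $n$. By Theorem 4, Lemma 3 applies with $\gamma=m$, and $\mathcal G^c=\{S>x_0N\}$ almost surely.

Coverage implies $|S/N-p|\le z\sqrt p$. So there is $p_1\in(0,p_0)$ such that no $p<p_1$ is covered on $\mathcal G^c$. For such $p$,

$$0\le\Delta(p)=-d(p)-(1-\alpha)\mathbb P_p(\mathcal G^c).$$

Apply Lemma 3 with $e_1=\mathbf 1\{p\ge p_1\}$ and $e_2=(1-\alpha)\mathbb P_p(\mathcal G^c)\mathbf 1\{p<p_1\}$. Since $\mathbb P_p(S=m)\le m\,\mathbb E_p[1/S;\mathcal G]+\mathbb P_p(\mathcal G^c)$, we obtain

$$\int_0^{p_1}\mathbb P_p(S=m)\,p^{-m-1}dp<\infty.$$

But $\mathbb P_p(S=m)\ge a(n,m)p^mq^{n-m}$ for some $n$ with $a(n,m)>0$, so the integral diverges. ∎

### Proof of Theorem 2

Here $\sqrt2<z<z_*$, so $Q^{CLT}(0)>0$. Part (a) is then immediate from Lemma 2(a).

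For (b), first consider $\tau_K$ without the early stop. Apply Lemma 2(a) for $p\le1/3$, symmetry for $p\ge2/3$, and Lemma 2(b) in between. For large $K$, the coverage is at least $1-\alpha-\varepsilon_K'pq$ on $(0,1)$, where $\varepsilon'_K\to0$.

Since $J^{CLT}(2,1)\supset[0,1]$, the early stop increases the coverage by

$$2\theta pq\;\mathbb P_p\big(|D_K|>zV_K\mid I_1\ne I_2\big).$$

Given $I_1\ne I_2$, the remaining trials form a copy of the experiment $\tau_{K-1}$, with statistics $D'$ and $V'$, say. We have $D_K=D'+2p-1$ and $V_K^2\le V'^2K/(K-1)$. Lemma 2(b), with $3\alpha/4$ in place of $\alpha$, shows that the conditional probability is at least $\alpha/2$ for all $p$ when $K$ is large. Thus $\Delta(p)\ge(\theta\alpha-\varepsilon'_K)pq\ge0$ for large $K$. The cost bound follows from $N\le\tau_K$. ∎

### Proof of Theorem 3

**(a)** There is a $k$ with $A_k^{CLT}(\gamma)>0$. Indeed, if $\gamma>\gamma_1$ we can take $k=1$. Otherwise $\gamma_\infty<\gamma<1$, so $Q^{CLT}(\gamma)>0$ and any large $k$ works by Lemma 1. Use this $k$ in Definition 3, fix $\theta$, and define

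$$g(p)=\mathbb E_p\big[\tau_k^{-\gamma}\big(\mathbf 1\{|D_k|\le zV_k\}-(1-\alpha)\big)\big].$$

As $p\to0$, we have $p\tau_k\Rightarrow G_k$ and $\mathbb P_p(S_{\tau_k}=k)\to1$. Also $\mathbb P_p(p\tau_k\le x)\le\mathbb P_p(N_1\le x/p)\le x$, so $(p\tau_k)^{-\gamma}$ is bounded in $L^r$ for some $r>1$. Hence

$$p^{-\gamma}g(p)\to\frac{\Gamma(k-\gamma)}{\Gamma(k)}A_k^{CLT}(\gamma)>0.$$

Since $g(p)=g(q)$ and $|g|\le1$, there are $c_1,C_1>0$ such that $g(p)\ge c_1(pq)^\gamma-C_1pq$ on $(0,1)$.

For $p\le1/2$, every moment of $D_k$ is bounded in $p$, because $|D_k|$ is at most $pN_k+k$ plus the time of the $k$th failure. Hölder's inequality and symmetry give

$$\mathbb E_p\big[(1+D_k^2)\tau_k^{-\gamma}\big]\le C_2(pq)^\gamma .$$

Now condition on $U$ and the data up to $\tau_k$. The trials in step 3 form an independent copy of the experiment $\tau_K$ with $K=\lceil M\tau_k^\gamma\rceil$. Call its statistics $D'$ and $V'$. The function $ij/(i+j)$ increases in both arguments, so the final CI covers $p$ whenever $|D'+D_k|\le zV'$. Applying Lemma 2(b) and adding the contributions of the three steps, we get

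$$\Delta(p)\ge2\theta\alpha\,pq+\theta'\{c_1(pq)^\gamma-C_1pq\}-\frac{CC_2}M(pq)^\gamma-\varepsilon_M\,pq .$$

Choose $\theta'\le\theta\alpha/C_1$. Then choose $M$ so large that $CC_2/M\le\theta'c_1$ and $\varepsilon_M\le\theta\alpha$. This gives $\Delta\ge0$ on $(0,1)$. Finally, by Jensen's inequality,

$$\mathbb E_pN\le\mathbb E_p\tau_k+\frac{1+M(\mathbb E_p\tau_k)^\gamma}{pq}=O\big((pq)^{-1-\gamma}\big).$$

**(b)** The maximal inequality for the reverse martingale $S_n/n$ gives

$$\mathbb P_p(S>xN)\le p/x\qquad\text{for all }x>0.\tag{13}$$

Suppose first that $0\le\gamma<\beta$. For $t\in[0,\gamma]$ we have $z^2>w(t)$, $Q^{CLT}(t)<0$ and $A_1^{CLT}(t)<0$. By Theorem 5, Lemma 3 applies with $m=1$. The CLT CI never covers $p$ when $S=0$, so validity and (13) imply

$$d(p)\le p/x_0+\mathbf 1\{p\ge p_0\}-(1-\alpha)\mathbb P_p(S=0).$$

Since $\gamma<1$, Lemma 3 and (13) show that $\int_0^1\mathbb E_p[1/(1+S)]\,p^{-\gamma-1}dp<\infty$. By Jensen's inequality and Wald's identity $\mathbb E_pS=p\,\mathbb E_pN$,

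$$\int_0^1\frac{dp}{p^{1+\gamma}\,(1+p\,\mathbb E_pN)}<\infty .$$

This rules out $\mathbb E_pN=O(p^{-1-\gamma})$ as $p\to0$.

The only remaining case is $\gamma=\beta=0$. Theorem 5 still gives $A_k^{CLT}(0)<0$ for every $k$. Suppose that, for some integer $k_1$, we have $\mathbb E_pS\le k_1/2$ for all small $p$. Draw $p$ from the density $|t|p^{-t-1}$ on $(0,1)$, where $t<0$, and let $t\uparrow0$. Then $p\to0$ in probability, so validity gives $\liminf\mathbb E\Delta(p)\ge0$.

On the other hand, $\mathbb E\Delta(p)=\mathbb E[\Pi_{N,S}(t)]-(1-\alpha)$, where $\Pi_{N,0}(t)=0$. By (13), $S/N\to0$ in probability, and by Markov's inequality, $\mathbb P(S\le k_1)\ge1/2-o(1)$. Fix a large $k_2>k_1$. On $\{1\le S\le k_2\}$, the difference between $\Pi_{N,S}(t)$ and $1-\alpha+A_S^{CLT}(0)$ tends to zero in probability. On $\{S>k_2\}$ we apply Lemma 1. Together these give

$$\limsup_{t\uparrow0}\mathbb E\Delta(p)\le-\tfrac12\min_{1\le k\le k_1}|A_k^{CLT}(0)|+C/k_2,$$

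with $C$ independent of $k_2$. The right side is negative for large $k_2$, a contradiction. ∎

## References

[1] Agresti, A. and Coull, B. A. (1998). Approximate is better than "exact" for interval estimation of binomial proportions. *Amer. Statist.* **52**, 119–126.

[2] Anscombe, F. J. (1952). Large-sample theory of sequential estimation. *Proc. Camb. Phil. Soc.* **48**, 600–607.

[3] Bai, Y. and Lam, H. (2023). Uncertainty quantification and confidence intervals for naive rare-event estimators. arXiv:2305.02434.

[4] Brown, L. D., Cai, T. T. and DasGupta, A. (2001). Interval estimation for a binomial proportion. *Statist. Sci.* **16**, 101–133.

[5] Brown, L. D., Cai, T. T. and DasGupta, A. (2003). Interval estimation in exponential families. *Statist. Sinica* **13**, 19–49.

[6] Chen, Z. and Chen, X. (2013). Exact methods for multistage estimation of a binomial proportion. arXiv:1302.3447.

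[7] Frey, J. (2010). Fixed-width sequential confidence intervals for a proportion. *Amer. Statist.* **64**, 242–249.

[8] Mendo, L. and Hernando, J. M. (2010). Estimation of a probability with optimum guaranteed confidence in inverse binomial sampling. *Bernoulli* **16**, 493–513.

[9] Pinelis, I. (2020). Monotonicity properties of the gamma family of distributions. arXiv:2012.13578.

[10] Sun, P., Hu, Z.-C. and Sun, W. (2023). The extreme values of two probability functions for the Gamma distribution. arXiv:2303.17487.

[11] Sweeting, T. J. (2001). Coverage probability bias, objective Bayes and the likelihood principle. *Biometrika* **88**, 657–675.

[12] Woodroofe, M. (1986). Very weak expansions for sequential confidence levels. *Ann. Statist.* **14**, 1049–1067.
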